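# The Exact Trade-off Between Robustness and Efficiency in Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

Cross-validation is regarded as the robust way to choose the bandwidth of a kernel density estimator, and plug-in rules as the efficient way. This paper determines which combinations of the two virtues are asymptotically possible. It treats univariate data and smooth kernels with a monotone Fourier transform, such as the Gaussian. Suppose that the avoidable part of the risk may be at most $r$ times that of cross-validation at bounded densities. Then at densities with more than $9/4$ derivatives it can be reduced to $\Psi(r)$ times that of cross-validation, and no further. The curve $\Psi$ solves a one-sided normal mean problem. It is the same for every such kernel, and for both the integrated squared error and its mean. Since $0.43\le\Psi(1)\le 1/2$, cross-validation is second order inadmissible, and simple rules obtain nearly all of the improvement that is free. Under mean integrated squared error, root-$n$ accuracy in mean square costs a worst case factor of $(8/5)\log n$.

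KEY WORDS: admissibility, cross-validation, density estimation, limit experiment, plug-in method, robustness

## 1. Introduction

Park and Marron (1990) compared the leading bandwidth selectors and found a conflict. Plug-in rules are much more accurate than least squares cross-validation when the density is smooth, and their guarantees deteriorate when it is not. Cross-validation is noisy, but it is asymptotically optimal at every bounded density (Stone 1984). Park and Marron likened this to the trade-off between efficiency and robustness in robust statistics.

The analogy raises two questions. Is the conflict a defect of the selectors compared, or a property of the problem? If it is a property of the problem, how much robustness must be given up for a given gain in efficiency?

Later work made the efficient end very precise. Faster selectors were found by Sheather and Jones (1991), and root-$n$ selectors by Chiu (1991), Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991). Lower bounds were given by Hall and Marron (1987, 1991), with best constants by Fan and Marron (1992) and Hall and Johnstone (1992). These bounds concern one smoothness class at a time. Loader (1999) argued that the gains of plug-in rules are paid for by oversmoothing in difficult problems. Combinations of the two kinds of selector have been tried; see Mammen, Martínez Miranda, Nielsen and Sperlich (2012). To our knowledge, the best possible compromise has not been identified.

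This paper identifies it, for Schwartz kernels with a monotone Fourier transform. Near a smooth density, bandwidth selection turns out to be the problem of estimating $\theta\ge0$ from one observation $Y\sim N(\theta,1)$. The parameter is the energy of the density at the frequencies that a plug-in rule ignores, and it is nonnegative because it is an energy. Cross-validation estimates $\theta$ by $Y$, and a plug-in rule estimates it by $0$. Three consequences follow.

First, some efficiency is free, since $\max(Y,0)$ is better than $Y$. The smaller of the cross-validated bandwidth and a suitable plug-in bandwidth is, with overwhelming probability, no worse than cross-validation in mean integrated squared error at any bounded density. At smooth densities it halves the expected excess.

Second, any substantial further gain has a price, which is given exactly by the normal problem. The price is paid at fixed densities, and in fact at a generic density with between $2$ and $9/4$ derivatives.

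Third, a polynomial gain in the rate costs a logarithmic factor, whose constant is also found.

Several ideas come from elsewhere. Estimating an unrestricted normal mean subject to doing well at a point is the problem of Bickel (1983), following Hodges and Lehmann (1952); Armstrong, Kline and Sun (2024) give a recent development. The clipped rules of Section 4 are those of Huber (1964) and Efron and Morris (1971). Upper bounds on the optimal bandwidth appear in Terrell and Scott (1985), and the one-sided nature of inference about roughness in Donoho (1988). Logarithmic costs of adaptation are known for other functionals (Brown and Low 1996; Efromovich and Low 1996). The new part is the reduction of bandwidth selection to the one-sided normal problem, in both directions and with exact constants.

Section 2 defines the selectors and the means of comparison. Section 3 states the main results, Section 4 gives numerical values, and Section 5 contains the proofs. All results are asymptotic, and no simulation study is attempted.

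## 2. Selection methods

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the line, and let
$$\hat f_h(x)=(nh)^{-1}\sum_i K\{(x-X_i)/h\}.$$
Write $R(g)=\int g^2$, and let $\mathcal Fg(t)=\int e^{itx}g(x)\,dx$. The following is assumed throughout.

**Condition K.** $K$ is a symmetric probability density in the Schwartz class, with variance one, and $\lambda=\mathcal FK$ is nonincreasing on $[0,\infty)$.

The Gaussian and logistic kernels qualify. Compactly supported kernels do not. Put
$$v(u)=-2u\lambda'(u),\qquad w(u)=v(u)\{1-\lambda(u)\}.$$
These functions are nonnegative, with $v(u)=2u^2+O(u^4)$ and $w(u)=u^4+O(u^6)$.

For an even function $a=\mathcal FA$, write $a_h(t)=a(ht)$ and
$$Q(a)=\frac1{2\pi}\int a\,|\mathcal Ff|^2,\qquad \hat Q(a)=\frac1{n(n-1)}\sum_{i\ne j}A(X_i-X_j).$$
Then $\hat Q(a)$ is unbiased for $Q(a)$. Let $I(h)=R(\hat f_h-f)$ be the integrated squared error, and let $M(h)=EI(h)$. We have
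$$M(h)=R(f)+R(K)/(nh)+Q\{(1-n^{-1})\lambda_h^2-2\lambda_h\}.\tag{2.1}$$
The least squares cross-validation score $CV(h)$ is obtained from (2.1) by deleting $R(f)$ and replacing $Q$ by $\hat Q$.

All bandwidths are restricted to $[1/n,1]$, by truncation if necessary. Let $h_0$ and $\hat h_{CV}$ minimize $M$ and $CV$ over this range.

Two losses $\mathcal L$ are treated together, each with its own weight function $b$.

- **Case M:** $\mathcal L=M$ and $b=w$. This is the criterion of Park and Marron.
- **Case I:** $\mathcal L=I$ and $b=v$. Here $E\mathcal L(\hat h)$ is the actual risk of the automatic estimator $\hat f_{\hat h}$.

A selector is compared with cross-validation through
$$\rho_n(\hat h,f)=1+\frac{n\,E_f\{\mathcal L(\hat h)-\mathcal L(\hat h_{CV})\}}{\kappa R(f)},\qquad \kappa=\frac{R(b)}{10\pi R(K)}.\tag{2.2}$$
Thus cross-validation has $\rho_n=1$, and $\rho_n\le r$ means that its risk is exceeded by at most $(r-1)\kappa R(f)/n$.

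To explain the normalization, say that $f$ has *smoothness* $\nu>0$ if $\int|t|^{4+2\nu}|\mathcal Ff|^2<\infty$. Park and Marron's comparison number is
$$C_n(\hat h,f)=E_fM(\hat h)/M(h_0)-1.$$
For such $f$, Lemmas 5.1 and 5.2 give $n\{EM(\hat h_{CV})-M(h_0)\}\to\kappa R(f)$ in Case M. So $\rho_n$ is asymptotically the ratio $C_n(\hat h,f)/C_n(\hat h_{CV},f)$. In Case I the regret of cross-validation has a further term, which is unavoidable (Hall and Johnstone 1992), and $\kappa R(f)/n$ is the avoidable part.

Three classes of densities are needed.

- $\mathcal B_B$ consists of the densities with $f\le B$ and $|\mathcal Ff(t)|\ge1/2$ for $|t|\le1/B$. Every bounded density lies in some $\mathcal B_B$.
- $\mathcal S$ is the set of densities in the Schwartz class.
- For $0<\nu<1/4$, $\mathcal D_\nu$ is the closure of $\mathcal S$ in the norm $\|g\|_\nu$. This norm is the sum of the $L^1$ norm, the Sobolev $H^{2+\nu}$ norm, and the $\nu$-Hölder seminorm of $g''$. Members of $\mathcal D_\nu$ satisfy Park and Marron's smoothness assumption.

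Now let $L=\log n$, $T=n^{1/5}L^{-2}$ and $\epsilon_n=n^{-1/10}/L$. The first new selector is
$$\hat h_{\min}=\min(\hat h_{CV},\hat h_P),\qquad \hat h_P=\Big\{\frac{R(K)}{n(1-\epsilon_n)\hat J}\Big\}^{1/5},\qquad \hat J=\hat Q\{t^4(1-t^2/T^2)_+\}.$$
Here $\hat J$ estimates $R(f'')$, so $\hat h_P$ is a plug-in rule. Take $\hat h_P=1$ if $\hat J\le0$.

The general selector corrects cross-validation by a function of the standardized high frequency energy. Put $\hat R=\hat Q(1_{|t|\le T})$ and
$$\hat s^2=\frac{\hat R\,R(b)}{\pi n^2\hat h_{CV}},\qquad \hat\sigma=\frac{n\hat h_{CV}\hat s}{5R(K)},\qquad Y=\hat Q(b_{\hat h_{CV}}1_{|t|>T})/\hat s .$$
A guard switches the correction off at very rough densities. For $1\le k\le2\log_2n$ let
$$q_k=\frac{L}{2^{4k}k^{6}}+\frac{2^k}{nL},\qquad \hat\Gamma=\max_k\frac{\hat Q(1_{2^{k-1}<|t|\le2^k})}{q_k},\qquad \hat\omega=\min\{1,(2-\hat\Gamma)_+\}.$$
For a function $\psi$, define
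$$\hat h_\psi=\hat h_{CV}\exp\{\hat\omega\hat\sigma\psi(Y)\}.\tag{2.3}$$
If $\hat R\le0$, no correction is made. The choice $\psi=0$ is cross-validation. In Case M the choice $\psi(y)=y$ removes the high frequencies from the score to first order, as in Chiu (1991). The logarithmic factors were chosen for the proofs and have not been tuned.

## 3. The trade-off

The first result shows that cross-validation can be improved at no cost.

**Theorem 3.1.** (a) For each $B$ there is $c>0$ such that, for all large $n$ and all $f\in\mathcal B_B$,
$$P_f\{M(\hat h_{\min})\le M(\hat h_{CV})\}\ge1-\exp\{-c(\log n)^{3/2}\}.$$
(b) If $f$ has smoothness $\nu>1/4$, then $C_n(\hat h_{\min},f)/C_n(\hat h_{CV},f)\to1/2$.

*Remark 3.1.* Part (a) uses no smoothness. Roughness that the pilot misses can only make $\hat h_P$ too large, so $\hat h_P$ is an upper confidence bound for $h_0$. Part (b) reflects the fact that this bound is sharp at smooth densities.

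For the general problem, let $Z\sim N(0,1)$ and put
$$\operatorname{risk}(\theta,\psi)=E\{Z-\psi(\theta+Z)\}^2 .$$
This is the mean squared error of the estimator $y-\psi(y)$ of a normal mean $\theta$. Define
$$\Psi(r)=\inf\Big\{\operatorname{risk}(0,\psi):\ \psi\text{ measurable},\ \sup_{\theta\ge0}\operatorname{risk}(\theta,\psi)\le r\Big\}.$$
The minimax risk on a half line is one, so $\Psi(r)=\infty$ for $r<1$.

**Theorem 3.2.** Let $\psi$ be continuous, with a finite limit at $+\infty$ and $|\psi(y)|\le C\{1+\max(-y,0)\}$. In either case, for every $B$,
$$\limsup_n\sup_{f\in\mathcal B_B}\rho_n(\hat h_\psi,f)\le\sup_{\theta\ge0}\operatorname{risk}(\theta,\psi).$$
Also $\rho_n(\hat h_\psi,f)\to\operatorname{risk}(0,\psi)$ for every $f$ of smoothness $\nu>1/4$. The convergence is uniform on subsets of $\mathcal B_B$ that are bounded in $H^{2+\nu}$.

The main result is that no selector of any kind does better than these.

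**Theorem 3.3.** In either case the following hold.

(a) For each $r\ge1$ there is a selector $\hat h$ with
$$\limsup_n\sup_{f\in\mathcal B_B}\rho_n(\hat h,f)\le r\quad\text{for every }B,$$
and with $\limsup_n\rho_n(\hat h,f)\le\Psi(r)$ for every $f$ of smoothness $\nu>1/4$.

(b) Let $e<\Psi(r)$, and let $\hat h$ be any selector with $\limsup_n\rho_n(\hat h,f)\le e$ for every $f\in\mathcal S$. Then, for each $0<\nu<1/4$,
$$\limsup_n\rho_n(\hat h,f)>r$$
for all $f\in\mathcal D_\nu$ outside a set of first category.

*Remark 3.2.* The two parts are stated on unequal terms, each to its own disadvantage. Part (a) protects uniformly against densities with no smoothness. Part (b) produces fixed densities with Hölder continuous second derivatives. The conflict is therefore not an artifact of taking a supremum over $f$ before letting $n$ grow.

*Remark 3.3.* Since $\Psi(r)>0$ for all $r$, a selector with $C_n=o(n^{-1/5})$ on $\mathcal S$ has $\limsup\rho_n=\infty$ at a generic member of $\mathcal D_\nu$. Every improvement on the rate of cross-validation thus entails an unbounded relative loss somewhere.

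The last result measures that loss.

**Theorem 3.4.** Consider Case M, and let $\gamma>0$ and $0<\nu<1/4$.

(a) If $C_n(\hat h,f_0)\le n^{-1/5-\gamma+o(1)}$ at one $f_0\in\mathcal S$, then for every neighbourhood $\mathcal O$ of $f_0$ in $\mathcal D_\nu$,
$$\liminf_n\ \sup_{f\in\mathcal O}\rho_n(\hat h,f)/\log n\ge2\gamma .$$
If the hypothesis holds at every $f_0\in\mathcal S$, then $\limsup_n\rho_n(\hat h,f)/\log n\ge2\gamma$ for all $f\in\mathcal D_\nu$ outside a set of first category.

(b) Given any selector $\tilde h$, let $\hat h$ be the point nearest to it in the interval with endpoints $\hat h_{CV}\exp\{\pm\hat\omega\hat\sigma(2\gamma\log n)^{1/2}\}$. Then, for every $B$,
$$\limsup_n\sup_{f\in\mathcal B_B}\rho_n(\hat h,f)/\log n\le2\gamma.$$
At every $f$ of positive smoothness, $C_n(\hat h,f)\le C_n(\tilde h,f)+n^{-1/5-\gamma+o(1)}$.

*Remark 3.4.* A relative error of order $n^{-\beta}$ in root mean square corresponds to $\gamma=2\beta-1/5$. The rate $n^{-4/13}$ of Park and Marron's plug-in rule therefore has price $(54/65)\log n$. The root-$n$ rate has price $(8/5)\log n$. By (b), any selector can be insured at this price without changing the exponent of its rate.

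## 4. Normal example

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 4.1.** (a) For $k\ge0$, the rule $\psi_k(y)=\min(y,k)$ has maximum risk at most $1+k^2$ over $\theta\ge0$, and
$$\operatorname{risk}(0,\psi_k)=(1+k^2)\Phi(-k)-k\varphi(k).$$
(b) For every finite measure $\mu$ on $[0,\infty)$, with $m=\varphi+\varphi*\mu$,
$$\Psi(r)\ge1-\int (m')^2/m-(r-1)\,\mu[0,\infty).$$
(c) $0.43\le\Psi(1)\le1/2$. Also $\Psi(r)>0$ for every $r$, and $\log\Psi(r)\sim-r/2$ as $r\to\infty$.

Part (b) is a Fisher information bound for a contaminated normal law, as in Huber (1964) and Bickel (1983). So the analogy with robustness theory holds quite literally. Part (c) says that a factor of two over cross-validation is free, while a factor of $2.4$ is not. The rules in (a) give the following values.

| $k$ | $0$ | $0.6$ | $1.1$ | $2$ |
|---|---|---|---|---|
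| limit of $\rho_n$ at smooth densities | 0.500 | 0.173 | 0.060 | 0.006 |
| bound on $\rho_n$ at bounded densities | 1 | 1.36 | 2.21 | 5 |

In Park and Marron's normal example, biased cross-validation has $0.064$ times the asymptotic variance of cross-validation. The rule $k=1.1$ does slightly better than this, with a guarantee at every bounded density.

For the Gaussian kernel, $\kappa\approx0.2706$ in Case M and $\kappa=3/5$ in Case I. In the latter case even the unavailable bandwidth $h_0$ can be beaten with a bounded premium.

**Corollary 4.2.** Take the Gaussian kernel and Case I, and let $\hat h=\hat h_{\psi_k}$ with $k=0.6$. Uniformly over each $\mathcal B_B$,
$$EI(\hat h)\le EI(\hat h_{CV})+\{0.216\,R(f)+o(1)\}/n .$$
At every $f$ of smoothness $\nu>1/4$, $EI(\hat h)<M(h_0)$ for all large $n$.

## 5. Proofs

Constants $c$ and $C$ may depend on $K$ and $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$, uniformly over the densities considered. Losses are at most $Cn$, so such complements can be ignored in expectations.

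Write $\xi\prec c_n$ if $|\xi|\le n^\epsilon c_n$ w.o.p. for each $\epsilon>0$. Write $o_*(1)$ for a variable that tends to zero in every $L^p$ once it is restricted to an event that holds w.o.p. Bounds of the form $\prec$ for a fixed $h$ will hold simultaneously in $h$. This follows by using a polynomially fine grid, because all the functions involved have derivatives bounded by powers of $n$.

### Basic inequalities

Let $f\le B$, $|a|\le1$ and $\int|a|\le S$. The Hoeffding decomposition is $\hat Q(a)=Q(a)+2\Lambda(a)+U(a)$, where
$$\Lambda(a)=n^{-1}\sum_i\{A*f(X_i)-Q(a)\}$$
and $U(a)$ is the U-statistic with the degenerate kernel
$$H(x,y)=A(x-y)-A*f(x)-A*f(y)+Q(a).$$

For any symmetric degenerate kernel $H$, constants $|c_j|\le1$, and $p\ge2$,
$$\Big\|\sum_jc_j\sum_{i<j}H(X_i,X_j)\Big\|_p\le Cp^2\Big\{n\sup_x\|H(x,X)\|_2+n^{1/2}\sup|H|\Big\}.\tag{5.1}$$
To see this, apply Bernstein's inequality to the inner sum given $X_j$, and Burkholder's inequality to the outer sum.

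In our case $|H|\le CS$ and $\|H(x,X)\|_2^2\le CS$. Also $R(A*f)=Q(a^2)$ and $\sup|A*f|\le CS^{1/2}$. Hence
$$\|\Lambda(a)\|_p\le Cp\Big[\Big\{\frac{Q(a^2)}n\Big\}^{1/2}+\frac{\sup|A*f|}n\Big],\qquad \|U(a)\|_p\le Cp^2\Big(\frac{S^{1/2}}n+\frac S{n^{3/2}}\Big).\tag{5.2}$$
In particular,
$$|\Lambda(a)|+|U(a)|\prec n^{-1/10}\{Q(a^2)+S/n+n^{-4/5}\}.\tag{5.3}$$
If $a=\beta_h$ for a fixed Schwartz function $\beta$, then $S=O(1/h)$ and $\sup|A*f|\le C$.

Let $J$, $R_T$, $\Gamma$ and $\omega$ be the versions of $\hat J$, $\hat R$, $\hat\Gamma$ and $\hat\omega$ with $Q$ in place of $\hat Q$. Put $h_J=\{R(K)/(nJ)\}^{1/5}$. On $\mathcal B_B$, for large $n$, we have $J\ge c$ and $R_T\ge c$, and $Q(w_h)\ge ch^4$ for $h\le1$. Since $q_k\ge\max\{2^k/(nL),\,cn^{-4/5}L^{-5}\}$, (5.3) gives
$$\hat\Gamma-\Gamma\prec n^{-1/10}(1+\Gamma),\qquad \hat R-R_T\prec n^{-1/10}.\tag{5.4}$$

Let $\mathcal G_n=\{f\in\mathcal B_B:\Gamma\le3\}$. On $\mathcal B_B\setminus\mathcal G_n$ we have $\hat\omega=0$ w.o.p. On a subset of $\mathcal B_B$ that is bounded in $H^{2+\nu}$ for some $\nu>0$, we have $\Gamma=O(1/L)$, and so $\hat\omega=1$ w.o.p.

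Differentiation gives
$$G(h):=hM'(h)=Q(w_h)+n^{-1}Q\{(v\lambda)_h\}-R(K)/(nh),\tag{5.5}$$
$$h(CV-I)'(h)=\Lambda(v_h)+U(v_h).\tag{5.6}$$
The function $\hat G(h)=hCV'(h)$ is given by (5.5) with $\hat Q$ in place of $Q$.

### Three lemmas

Let $h_{\mathcal L}$ minimize $\mathcal L$. Define
$$D=\frac{5R(K)}{nh_0},\qquad s^2=\frac{R_TR(b)}{\pi n^2h_0},\qquad \sigma=\frac sD,\qquad \Delta(h)=\frac{\log(h/h_{\mathcal L})}{\sigma}.$$
Then $\sigma\asymp h_0^{1/2}$ and $D\sigma^2/2=\kappa R_T/n$. Define also
$$\theta=Q(b_{h_0}1_{|t|>T})/s\ge0,\qquad Z_n=U(b_{h_0})/s .$$
Let $W_n=0$ in Case M, and $W_n=\Lambda(v_{h_0})/s$ in Case I.

**Lemma 5.1.** Uniformly over $\mathcal G_n$, $c\le J\le CL$, and the following hold w.o.p. Each of $M$, $CV$ and $I$ first decreases and then increases on $[1/n,1]$, with minimizer $\{1+O(1/L)\}h_J$. For $|\log(h/h_0)|\le1$, its second derivative in $\log h$ is
$$D\{1+O(1/L+|\log(h/h_0)|)\}.$$
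Consequently, whenever $|\Delta(h)|\le n^{1/20}$,
$$\mathcal L(h)-\mathcal L(h_{\mathcal L})=\{1+o(1)\}\,\kappa R_T\,\Delta(h)^2/n.\tag{5.7}$$

**Lemma 5.2.** Uniformly over $\mathcal G_n$, $Z_n$ and $W_n$ are bounded in every $L^p$, both $\hat s/s-1$ and $\hat\sigma/\sigma-1$ are $\prec n^{-1/10}$, and
$$\Delta(\hat h_{CV})=-Z_n-W_n+o_*(1),\qquad Y=(s/\hat s)\theta+Z_n+o_*(1).$$
Along any sequence of densities in $\mathcal G_n$ with $EW_n^2\to\tau^2$, the pair $(Z_n,W_n)$ converges in law to independent $N(0,1)$ and $N(0,\tau^2)$ variables. In Case M, for each fixed $x>0$,
$$P\{|\Delta(\hat h_{CV})|>xL^{1/2}\}\le n^{-x^2/2+o(1)}.\tag{5.8}$$

The lower bounds use a random perturbation of a fixed $f_0\in\mathcal S$. Let $h_*$, $s_*$ and $\sigma_*$ be the values of $h_0$, $s$ and $\sigma$ at $f_0$. Let $E_0$ denote expectation under $f_0$, and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(f_0)$. Put $\ell=0$ in Case M. In Case I put
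$$\ell=-c_0(f_0''-\langle f_0'',1\rangle),\qquad c_0=\lim 2h_*^2/(n^{1/2}s_*).$$

Take a real number $x$ and $0\le\vartheta\le CL^{1/2}$. Let $\mathcal FA=b_{h_*}$. Let $\zeta$ be a centred stationary Gaussian process with covariance function $\alpha A$, where
$$\alpha=2\vartheta/(n^2s_*)\prec n^{-11/10}.$$
Such a process exists because $b\ge0$, and its paths are smooth. Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Define
$$\xi=\chi(\cdot/n)\zeta,\qquad \eta=xn^{-1/2}\ell+\xi-\langle\xi,1\rangle,\qquad f=f_0(1+\eta).$$
Primes on $\xi$ and $\eta$ denote independent copies.

**Lemma 5.3.** Let $0<\nu<1/4$. The following hold w.o.p., with deterministic $o(1)$ bounds.

(i) $f\in\mathcal S$, $\|f-f_0\|_\nu=o(1)$, and $|\langle\xi,1\rangle|+|\langle\xi,\ell\rangle|=o(n^{-1/2})$.

(ii) $\theta(f)=\{1+o(1)\}\vartheta+o(1)$.

(iii) In Case M, $\log\{h_*/h_0(f)\}/\sigma_*=\{1+o(1)\}\vartheta+o(1)$.

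(iv) In Case M, the density $f^\circ=f_0(1+\eta)(1+\eta')/(1+\langle\eta,\eta'\rangle)$ has $\|f^\circ-f_0\|_\nu=o(1)$, and satisfies (iii) with $2\vartheta$ in place of $\vartheta$.

Moreover, for $j=1,2$,
$$E\exp(jn\langle\xi,\xi'\rangle)\le\exp[\{1+o(1)\}j^2\vartheta^2].\tag{5.9}$$

The lemmas are proved at the end of the section. Condition $\zeta$ on an event on which (i)–(iii) hold. Let $P_{\vartheta,x}$ be the resulting mixture law of the sample, and let $\mathrm{LR}$ be its likelihood ratio with respect to the law under $f_0$. By (i) and (5.9),
$$E_0\mathrm{LR}^2=E(1+\langle\eta,\eta'\rangle)^n\le\exp\big[x^2\langle\ell,\ell\rangle+\{1+o(1)\}\vartheta^2+o(1)\big].\tag{5.10}$$

### Proof of Theorem 3.1

Apply (5.2) with $a=(t/T)^4(1-t^2/T^2)_+$, for which $Q(a^2)\le J/T^4$ and $S=2T$. This gives
$$\|\hat J-J\|_p\le Cp^2\{T^2(J/n)^{1/2}+T^{9/2}/n\}\le Cp^2J\epsilon_nL^{-3}.$$
Take $p$ to be a small multiple of $L^{3/2}$. By Markov's inequality, $|\hat J/J-1|\le\epsilon_n$ with probability at least $1-\exp(-cL^{3/2})$. On this event $h_J\le\hat h_P\le(1+\epsilon_n)h_J$.

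For (a) it now suffices to show that $G\ge0$ on $[h_J,1]$. There is $u_0>0$ such that $w(u)\ge u^4(1-u^2/u_0^2)_+$ for all $u$. If $h_J\le h\le u_0/T$, then (5.5) gives
$$G(h)\ge h^4J-R(K)/(nh)\ge0.$$
If $u_0/T<h\le1$, then $G(h)\ge ch^4-R(K)/(nh)>0$ for large $n$. This proves (a).

For (b) we may assume $\nu\le1$. Then
$$J-R(f'')=O(T^{-2\nu}),\qquad Q(w_h)-h^4R(f'')=O(h^{4+2\nu}).$$
So the equation $G(h_0)=0$ gives $h_J/h_0-1=O(T^{-2\nu}+h_0)=o(n^{-1/10})$. Hence $\Delta(\hat h_P)=o(1)$ w.o.p., and
$$\Delta(\hat h_{\min})=\min(-Z_n,0)+o_*(1).$$
The result follows from (5.7) and Lemma 5.2. ∎

### Proof of Theorem 3.2

Put $r=\sup_{\theta\ge0}\operatorname{risk}(\theta,\psi)$, so that $r\ge1$. Off $\mathcal G_n$ we have $\hat h_\psi=\hat h_{CV}$ w.o.p., and so $\rho_n\to1$.

Now take any sequence of densities in $\mathcal G_n$. Pass to a subsequence along which $\theta$ converges in $[0,\infty]$, and $\omega$, $EW_n^2$ and $R_T/R(f)$ converge. By (5.4) and Lemma 5.2,
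$$\Delta(\hat h_\psi)=\Delta(\hat h_{CV})+\hat\omega(\hat\sigma/\sigma)\psi(Y)\ \to\ -W-\{Z-\omega\psi(\theta+Z)\}$$
in law, where $W$ is centred and independent of $Z$.

Since $\theta\ge0$, the growth condition gives $|\psi(Y)|\le C\{1+|Z_n|+|o_*(1)|\}$. So second moments converge, and $|\Delta(\hat h_\psi)|\le n^{1/20}$ w.o.p. By (5.7),
$$\rho_n-1=\frac{R_T}{R(f)}\big[E\{Z-\omega\psi(\theta+Z)\}^2-1\big]+o(1),$$
with $\omega$ and $\theta$ at their limits. By convexity the expectation is at most $(1-\omega)+\omega r\le r$. As $R_T\le R(f)$, the first claim follows.

On a set bounded in $H^{2+\nu}$ with $\nu>1/4$, we have $\omega=1$ and $R_T/R(f)\to1$. Also $b(u)\le Cu^2$, so
$$\theta\le Ch_0^2T^{-2-2\nu}/s\prec n^{1/10-2\nu/5}.$$
Thus $\theta\to0$, which gives the second claim. ∎

### Proof of Theorem 3.3

*Step 1: two facts about $\Psi$.* Let $r\ge1$. Take nearly optimal rules for $r+1/j$, $j=1,2,\dots$. They are bounded in $L^2(\varphi)$, so suitable convex combinations of their tails converge almost everywhere. By convexity and Fatou's lemma, $\Psi$ is right continuous and the infimum defining it is attained.

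Next, an optimal $\psi$ can be replaced by a smooth compactly supported function, with an arbitrarily small increase in both $\operatorname{risk}(0,\psi)$ and the bound $r$. To see this, note that $E\psi(\theta+Z)^2$ is bounded over $\theta\ge0$, and consider $\chi(y/j)\psi(y)$.

For $\theta\ge1$, use the inequalities
$$|\chi\{(\theta+z)/j\}-\chi(\theta/j)|\le C|z|/j,\qquad z^2\varphi(z)\le C\{\varphi(z-1)+\varphi(z+1)\}.$$
They show that the root risk is at most $\|Z-\chi(\theta/j)\psi(\theta+Z)\|_2+C/j$. By convexity this is at most $r^{1/2}+C/j$.

For $0\le\theta\le1$ the risks converge uniformly, by dominated convergence and the bound $\varphi(y-\theta)\le C\{\varphi(y)+\varphi(y-1)\}$. Finally, approximation in $L^2(dy)$ by smooth compactly supported functions changes the root risk by a uniformly small amount.

*Step 2: part (a).* By Step 1 and Theorem 3.2, for each $j$ there is a selector with the following properties for all large $n$. It has $\rho_n\le r+1/j$ on $\mathcal B_j$. It has $\rho_n\le\Psi(r)+1/j$ on the members of $\mathcal B_j$ whose $H^{9/4+1/j}$ norm is at most $j$. Let $j=j(n)$ tend to infinity sufficiently slowly.

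*Step 3: the limit experiment.* Fix $f_0\in\mathcal S$, $\vartheta$ and $x$. Put $\tau^2=\langle\ell,\ell\rangle$ and $W^*=n^{-1/2}\sum\ell(X_i)$.

The densities in the prior tend to $f_0$ in $\|\cdot\|_\nu$. They therefore lie in $\mathcal G_n$ for some $B$ and all large $n$, and they satisfy $h_0/h_*\to1$ and $\sigma/\sigma_*\to1$. The function with Fourier transform $v_{h_0}\mathcal Ff/h_0^2$ tends to $-2f_0''$ in $L^2$. Together with Lemma 5.3(i), this gives $EW_n^2\to\tau^2$ and
$$W^*=W_n+x\tau^2+o_p(1).$$
Lemmas 5.2 and 5.3(ii) give $Y=\vartheta+Z_n+o_p(1)$. So under $P_{\vartheta,x}$ the pair $(Y,W^*)$ tends in law to independent $N(\vartheta,1)$ and $N(x\tau^2,\tau^2)$ variables.

The likelihood ratio of this limit with respect to $\vartheta=x=0$ is
$$F(y,z)=\exp(\vartheta y-\vartheta^2/2+xz-x^2\tau^2/2).$$
Its second moment is $\exp(\vartheta^2+x^2\tau^2)$, which matches (5.10). Let $F_N=\min(F,N)$. Expanding the square and using the two limit laws,
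$$\limsup_nE_0\{\mathrm{LR}-F_N(Y,W^*)\}^2\le\|F-F_N\|_2^2,$$
where the norm is taken under the null limit. Letting $N\to\infty$ shows that $\mathrm{LR}-F(Y,W^*)\to0$ in probability under $f_0$.

*Step 4: a local bound.* Suppose that $\limsup_n\sup_{\mathcal O}\rho_n\le r$ for a neighbourhood $\mathcal O$ of $f_0$ in $\mathcal D_\nu$. Suppose also that
$$\limsup_n\rho_n\{\hat h,\,f_0(1+xn^{-1/2}\ell)\}\le e\quad\text{for every }x.$$
We show that $e\ge\Psi(r)$.

Let $\Xi=\log(\hat h/\hat h_{CV})/\sigma_*$. Uniformly over the prior, Lemmas 5.1 and 5.2 give, for every fixed $N$,
$$\rho_n(\hat h,f)\ge E_f\min\{\Delta(\hat h)^2,N\}-\tau^2-o(1),$$
$$\Delta(\hat h)=\{1+o(1)\}\Xi-(Y-\vartheta)-(W^*-x\tau^2)+o_p(1).$$
In particular $\Xi$ is tight under $f_0$. Take a subsequence along which $(\Xi,Y,W^*)$ converges in law under $f_0$.

By Step 3 and Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the triple converges under every $P_{\vartheta,x}$. The limiting conditional law of $\Xi$ given $(Y,W^*)$ does not depend on $(\vartheta,x)$. In the limit, therefore, $V=Y+W^*-\Xi$ is a randomized estimator of $\vartheta+x\tau^2$. Its mean squared error is at most $\tau^2+r$ for all $\vartheta\ge0$ and all $x$, and at most $\tau^2+e$ when $\vartheta=0$.

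Now give $x$ the $N(0,k)$ distribution. Let $p(W^*)$ be the posterior mean of $x\tau^2$. The posterior variance is $\tau^2-\epsilon_k$, where $\epsilon_k=\tau^2/(1+k\tau^2)\to0$. Define $\psi$ by
$$y-\psi(y)=E\{V-p(W^*)\mid Y=y\},$$
which does not depend on $\vartheta$. By Jensen's inequality, the averaged mean squared error of $V$ is at least $\operatorname{risk}(\vartheta,\psi)+\tau^2-\epsilon_k$. Hence $\Psi(r+\epsilon_k)\le e+\epsilon_k$, and right continuity gives $\Psi(r)\le e$.

*Step 5: part (b).* For fixed $n$, $\rho_n(\hat h,f)$ is continuous on $\mathcal D_\nu$. Indeed, the loss is bounded and is continuous in $f\in L^2$, uniformly in $h$ and the sample. The law of the sample is continuous in $f\in L^1$.

Suppose that $\{f\in\mathcal D_\nu:\limsup_n\rho_n\le r\}$ is of second category, and let $\epsilon>0$. This set is covered by the closed sets
$$\{f:\rho_n\le r+\epsilon\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$
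so one of them contains an open ball $\mathcal O$.

In the Schwartz topology, $\mathcal S$ is completely metrizable and $\mathcal O\cap\mathcal S$ is a nonempty open subset. Baire's theorem gives a nonempty Schwartz-open subset of it on which $\rho_n\le e+\epsilon$ for all $n\ge N'$. Choose $f_0$ in this subset.

Since $f_0(1+xn^{-1/2}\ell)\to f_0$ in the Schwartz topology, Step 4 applies. It gives $e+\epsilon\ge\Psi(r+\epsilon)$. Letting $\epsilon\to0$ contradicts $e<\Psi(r)$. ∎

### Proof of Theorem 3.4

(a) Let $\mathcal E=\{|\log(\hat h/h_*)|>\sigma_*\}$. By Lemma 5.1 and Markov's inequality, $\mathcal E$ has probability at most $n^{-\gamma+o(1)}$ under $f_0$.

Fix $0<\gamma'<\gamma$ and a small $\epsilon>0$. Take $x=0$ and $\vartheta=(2\gamma'L)^{1/2}$, and put
$$\mathcal A=\{\log(h_*/\hat h_{CV})/\sigma_*\le(1+\epsilon)\vartheta\}.$$
Lemmas 5.2 and 5.3(iii) give $P_{\vartheta,0}(\mathcal A)\to1$. Also
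$$E_0(\mathrm{LR}^2 1_{\mathcal A})=E\{(1+\langle\eta,\eta'\rangle)^nP_{f^\circ}(\mathcal A)\}.$$

Pairs for which Lemma 5.3(iv) fails contribute negligibly, by the Cauchy–Schwarz inequality and (5.9) with $j=2$. For the other pairs, $\mathcal A$ requires $\Delta(\hat h_{CV})\ge\{1-\epsilon-o(1)\}\vartheta$ under $f^\circ$. So (5.8) and (5.10) give
$$E_0(\mathrm{LR}^21_{\mathcal A})\le n^{2\gamma'-(1-\epsilon)^2\gamma'+o(1)}.$$
The exponent is below $\gamma$ when $\epsilon$ is small. By Cauchy–Schwarz, $P_{\vartheta,0}(\mathcal E\cap\mathcal A)\to0$, and therefore $P_{\vartheta,0}(\mathcal E)\to0$.

Off $\mathcal E$, Lemma 5.3(iii) gives $\Delta(\hat h)=\{1+o(1)\}\vartheta$. By (5.7), the prior average of $\rho_n$ is at least $\{2\gamma'+o(1)\}L$. Let $\gamma'\to\gamma$.

For the category statement, suppose that $\{f:\limsup_n\rho_n/L\le c\}$ is of second category for some rational $c<2\gamma$. As in Step 5, $\rho_n/L$ is then eventually bounded by a constant below $2\gamma$ on some ball. The ball contains a member of $\mathcal S$, which contradicts what was just proved.

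(b) Off $\mathcal G_n$ we have $\hat h=\hat h_{CV}$ w.o.p. On $\mathcal G_n$, w.o.p.,
$$|\Delta(\hat h)|\le|\Delta(\hat h_{CV})|+\{1+o(1)\}(2\gamma L)^{1/2}.$$
Now (5.7) gives the first claim.

If $f$ has positive smoothness, then $\hat\omega=1$ w.o.p. By (5.8), the interval contains $h_0$ except with probability $n^{-\gamma+o(1)}$. When it contains $h_0$, the shape of $M$ gives $M(\hat h)\le M(\tilde h)$. In any event $M(\hat h)/M(h_0)-1\prec n^{-1/5}$. This gives the second claim. ∎

### Proofs for Section 4

For Proposition 4.1(a), note that $Z-\psi_k(\theta+Z)=\max(-\theta,Z-k)$. Its absolute value is at most $|Z-k|$, and at $\theta=0$ it equals $(Z-k)_+$.

For (b), Step 1 allows us to take $\psi$ smooth and compactly supported. Stein's identity gives $\operatorname{risk}(\theta,\psi)-1=E(\psi^2-2\psi')(\theta+Z)$. Integrate this against $\mu$ plus a unit mass at zero, and use
$$\int(\psi^2-2\psi')m=\int(\psi^2m+2\psi m')\ge-\int(m')^2/m.$$

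For (c), the bound $\Psi(1)\le1/2$ is (a) with $k=0$. For the lower bound, give $\mu$ the density $0.45\exp\{-\epsilon(\theta-1.5)\}$ on $[1.5,\infty)$, and let $\epsilon\to0$. The information then tends to that of $m(y)=\varphi(y)+0.45\,\Phi(y-1.5)$.

On $y\le0$ we have $m\ge\varphi$, and
$$\int_{-\infty}^0\frac{(m')^2}{\varphi}=\tfrac12+0.9\{\varphi(1.5)-1.5\,\Phi(-1.5)\}+0.45^2\exp(2.25)\,\Phi(-3)<0.530.$$
On $y\ge0$ we have $m\ge0.3$. This is checked from the monotonicity of the two terms of $m$ between the points $0,\frac14,\frac12,\dots,2$ and beyond $2$. Gaussian integrals give $\int_0^\infty(m')^2=0.0106\ldots$. So the information is below $0.57$, and $\Psi(1)\ge0.43$.

The infimum $\Psi(r)$ is attained. It is positive because the estimator $0$ has unbounded risk. Write $\Psi(r)=\Phi(-z)$; by (a), $z\to\infty$ as $r\to\infty$. The optimal estimator exceeds $1$ with probability at most $\Phi(-z)$ when $\theta=0$. The Neyman–Pearson lemma at $\theta=z-z^{1/2}$ then gives
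$$r\ge(z-z^{1/2}-1)^2\,\Phi(z^{1/2}).$$
So $\log\Psi(r)\ge-\{1+o(1)\}r/2$, and (a) gives the reverse inequality.

The first part of Corollary 4.2 is Theorem 3.2, since $0.36\kappa=0.216$. For the second, (5.5), (5.6) and the estimate (5.14) below give
$$h_0I'(h_0)=-U\{(v\lambda)_{h_0}\}-\Lambda(v_{h_0})+s\,o_*(1).$$
The two terms are uncorrelated. By (5.13) and (5.7),
$$\rho_n(h_0,f)\to R(v\lambda)/R(v)=2^{-5/2}>0.176.$$
On the other hand, $\rho_n(\hat h,f)\to\operatorname{risk}(0,\psi_{0.6})<0.174$. ∎

### Proof of Lemma 5.1

On $\mathcal G_n$ the $k$th frequency block has energy at most $3q_k$. Summing gives $Q(t^41_{|t|\le T})\le CL$, and so $J\le CL$.

Let $\beta$ be an even Schwartz function with $\beta(u)=\beta_0u^4+O(u^6)$. We claim that, for $1/n\le h\le1/T$,
$$Q(\beta_h)=\beta_0h^4J+O(L^{-1})\{h^4+(nh)^{-1}\}.\tag{5.11}$$
There are three frequency ranges.

On $|t|\le n^{1/10}$ we have $\beta(ht)=\beta_0h^4t^4(1-t^2/T^2)+O(h^4t^6/T^2)$. The error contributes $O(h^4L^5n^{-1/5})$.

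The blocks above $n^{1/10}$ contribute $O(1/L)$ to $J$. To $Q(\beta_h)$ they contribute at most
$$C\sum_{k\ge cL}q_k\min\{(h2^k)^4,(h2^k)^{-4}\}\le Ch^4L^{-4}+C/(nhL).$$

Frequencies beyond the last block exceed $n^2/2$. They contribute at most $CB(hn^2)^{-4}$. This proves (5.11).

The same summation gives a second estimate. If $|\beta(u)|\le C\min(u^2,u^{-4})$ and $1/n\le h\le Cn^{-1/5}$, then
$$Q(|\beta_h|1_{|t|>T})\le Ch^2T^{-2}L^{-5}+C/(nhL)\le C/(nhL).\tag{5.12}$$

Apply (5.11) to $w$ and to $uw'(u)$. The term in (5.5) involving $v\lambda$, and its derivative in $\log h$, are $O(1/n)$. So on $[1/n,1/T]$,
$$G(h)=h^4J-\frac{R(K)}{nh},\qquad hG'(h)=4h^4J+\frac{R(K)}{nh},$$
each up to an error $O(L^{-1})\{h^4+(nh)^{-1}\}$.

The same formulas hold w.o.p. for $\hat G(h)$ and $hI'(h)$. To see this, use (5.3) and (5.6). All the weights involved are Schwartz functions that are $O(u^2)$ at zero, so (5.11) applies to their squares. Also $n^{-4/5}\le h^4+(nh)^{-1}$.

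On $[1/T,1]$ we have $Q(w_h)\ge ch^4$, which is of larger order than $(nh)^{-1}+n^{-4/5}$. Also $v^2\le Cw$. So by (5.3), all three first derivatives are positive there w.o.p.

The assertions about shape, minimizers and second derivatives follow. Taylor's theorem gives (5.7), because $\sigma n^{1/20}\to0$. ∎

### Proof of Lemma 5.2

Write $h=h_0$, so that $cn^{-1/5}L^{-1/5}\le h\le Cn^{-1/5}$.

*Variances.* Let $\mathcal FA=\beta_h$, with $\beta$ even and Schwartz. Then
$$EA(X_1-X_2)^2=(2\pi h)^{-1}Q\{(\beta*\beta)_h\}.$$
We have $hT\to0$, and the block summation above shows that frequencies beyond $T$ contribute $o(1)$ to $Q\{(\beta*\beta)_h\}$. Since $A*f$ is bounded,
$$EU(\beta_h)^2=\{1+o(1)\}\frac{R_TR(\beta)}{\pi n^2h}.\tag{5.13}$$
Thus $EZ_n^2\to1$. By (5.11), $Q(v_h^2)\le C/(nh)$. So (5.2) bounds all moments of $Z_n$ and $W_n$.

*The normal limit.* We follow the martingale approach of Hall (1984). Write $Z_n=\sum_jd_j$, where
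$$d_j=c_n\sum_{i<j}H(X_i,X_j),\qquad c_n\asymp h^{1/2}/n.$$
Bernstein's inequality gives $\|d_j\|_p=O(n^{-1/2})$ for each $p$.

Let $\Omega(x,y)=EH(x,X)H(y,X)$. The sum of the conditional variances of the $d_j$ is
$$c_n^2\Big\{\sum_i(n-i)\Omega(X_i,X_i)+2\sum_{i<k}(n-k)\Omega(X_i,X_k)\Big\}.$$
The operator $\mathbf H$ with kernel $H$ on $L^2(f)$ has norm at most $B\sup b$. Hence $\Omega$ is degenerate, with $|\Omega|\le C/h$ and $\|\Omega(x,X)\|_2^2\le C/h$. By Hoeffding's inequality and (5.1), the displayed sum differs from $EZ_n^2$ by $\prec h^{1/2}$.

Next, $W_n=\sum_jg(X_j)$ for a centred function $g$ with $|g|\le Ch^{1/2}$ and $Eg^2\le C/n$. The sum of the conditional covariances is
$$c_n\sum_i(n-i)(\mathbf Hg)(X_i),$$
which is $O(h^{1/2})$ in $L^2$. The fourth moments of the increments sum to $o(1)$. The martingale central limit theorem now gives the joint limit.

Freedman's (1975) inequality states that
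$$P\Big\{\sum d_j\ge y,\ \sum E(d_j^2\mid\text{past})\le V,\ \max|d_j|\le d\Big\}\le\exp\{-y^2/(2V+2dy/3)\}.$$
Taking $V=1+o(1)$ and $d=n^{-1/3}$, and treating both signs, gives (5.8) with $Z_n$ in place of $\Delta(\hat h_{CV})$.

*The cross-validated bandwidth.* Apply (5.11) to $w^2$, for which $\beta_0=0$. It shows that $\Lambda(w_h)/s$ has variance $O(1/L)$. Its summands are bounded by $Ch^{1/2}$. By Bernstein's inequality it is $o_*(1)$, and it is at most $L^{1/4}$ in absolute value w.o.p.

The random part of the $v\lambda$ term of $\hat G$ is $\prec n^{-11/10}$. Since $G(h)=0$, Lemma 5.1 gives, w.o.p.,
$$\hat G(h)=U(w_h)+s\,o_*(1),\qquad \log(\hat h_{CV}/h)=-\{1+O(1/L)\}\hat G(h)/D.\tag{5.14}$$
This proves the expansion of $\Delta(\hat h_{CV})$ in Case M, and also (5.8). In both cases it shows that $\log(\hat h_{CV}/h)/\sigma$ has bounded moments on an event that holds w.o.p. With (5.4), this gives the statements about $\hat s$ and $\hat\sigma$.

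In Case I, the derivative of (5.6) in $\log h$ is $\prec s$ near $h_0$, by (5.2) and (5.11). Hence
$$\hat h_{CV}I'(\hat h_{CV})=-s\{W_n+Z_n+o_*(1)\}.$$
Lemma 5.1 converts this into the expansion of $\Delta(\hat h_{CV})$.

*The statistic $Y$.* By (5.12) and (5.3), the derivative of $\hat Q(b_h1_{|t|>T})$ in $\log h$ is $O(D/L)$ near $h_0$, w.o.p. Replacing $\hat h_{CV}$ by $h_0$ in it therefore costs $s\,o_*(1)$. At $h_0$ it equals
$$s\theta+sZ_n-U(b_h1_{|t|\le T})+2\Lambda(b_h1_{|t|>T}).$$
The third term is $s\,o_*(1)$ by (5.2), because $hT\to0$. The fourth is $s\,o_*(1)$ by (5.2) and (5.12); for its weight, $\sup|A*f|\le C(1+T^{1/2})$. Division by $\hat s$ completes the proof. ∎

### Proof of Lemma 5.3

The variance of $\zeta^{(j)}$ is $O(\alpha h_*^{-1-2j})$. Apply Sobolev's inequality on intervals of length $h_*$, followed by a union bound. This gives
$$\sup|\xi^{(j)}|\prec n^{-9/20+j/5},\qquad 0\le j\le3.$$
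The same bounds hold for the $L^1$, $L^2$ and supremum norms of the derivatives of $g=f_0\xi$. Interpolating between $j=2$ and $j=3$,
$$\|g\|_\nu\prec n^{-1/20+\nu/5}.$$
This tends to zero because $\nu<1/4$.

The covariance operator of $\xi$ on $L^2(f_0)$ has norm $O(\alpha)$. So $\langle\xi,1\rangle$ and $\langle\xi,\ell\rangle$ are $\prec n^{-11/20}$. Since $\sup|\eta|\to0$ and $\int f_0\eta=0$, $f$ is a density. This proves (i).

Let $\mu_i$ be the eigenvalues of that operator. Then $n\max\mu_i\to0$. By the calculation leading to (5.13),
$$\sum\mu_i^2\le\alpha^2E_0A(X_1-X_2)^2=\{2+o(1)\}\vartheta^2/n^2 .$$
The left side of (5.9) equals $\prod_i(1-j^2n^2\mu_i^2)^{-1/2}$, so (5.9) follows.

Let $Q_g$ be $Q$ with $g$ in place of $f$, and put $f_n=f_0\chi(\cdot/n)$. Then
$$EQ_g(b_{h_*})=\alpha\iint A(y-z)^2f_n(y)f_n(z)\,dy\,dz=\{1+o(1)\}\vartheta s_*,$$
$$ER(g)=\alpha A(0)R(f_n)=O(\vartheta s_*).$$
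Both $Q_g(b_{h_*})$ and $R(g)$ are Gaussian quadratic forms in $g$, given by bounded operators. Their standard deviations are therefore at most a constant times the Hilbert–Schmidt norm of the covariance of $g$. That norm is $O(\alpha h_*^{-1/2})=O(\vartheta s_*h_*^{1/2})$. All moments of a centred Gaussian quadratic form are controlled by its variance. So, w.o.p.,
$$Q_g(b_{h_*})=\{1+o(1)\}\vartheta s_*,\qquad R(g)=O(\vartheta s_*).\tag{5.15}$$

For (ii), note that $f-g$ stays bounded in the Schwartz class. Its energy beyond $T$ is therefore smaller than any power of $n$. By (i) and Lemma 5.1, $h_0(f)/h_*\to1$ and $s(f)/s_*\to1$. It follows that $b_{h_0(f)}1_{|t|>T}-b_{h_*}\to0$ uniformly in $t$. Now (ii) follows from (5.15).

For (iii), $f=(1-\langle\xi,1\rangle)f_0+g$. We have $G=0$ at $h_*$ for $f_0$, and $\|A*f_0\|_2=O(h_*^4)$. Expanding the quadratic form in (5.5) gives, for $f$,
$$G(h_*)=Q_g(w_{h_*})+o(s_*).$$
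Indeed, the other terms are $\prec n^{-4/5}n^{-9/20}$, while $s_*\asymp n^{-9/10}$. Lemma 5.1 and (5.15) give (iii).

For (iv), multiplying out gives
$$f^\circ=(1+\epsilon')f_0+f_0(\xi+\xi')+g_1,$$
where $\epsilon'\prec n^{-11/20}$ and $\|g_1\|_2\prec n^{-9/10}$. The derivative bounds above give $\|f^\circ-f_0\|_\nu=o(1)$. The process $\xi+\xi'$ has the law of $\xi$ with $\vartheta$ doubled. The term $g_1$ changes $G(h_*)$ by $\prec n^{-9/10}n^{-9/20}$. So the argument for (iii) applies. ∎
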